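# The Limit of Iterative Coefficient Strengthening for Covering Linear Programs with Violations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the scheme of Qiu, Ahmed, Dey and Wolsey that repeatedly tightens the big-M coefficients of a covering linear program in which at most $k$ constraints may be violated. In general the scheme does not converge finitely, and we ask how quickly its limit is approached and whether the limit can be computed. When side constraints are absent or of covering type, we show that the bound of the $t$-th relaxation is within a factor $1+k/t$ of the limiting bound, whatever the data and the dimensions, and that this factor is attained for all $k$ and $t$. In the same setting we compute the limiting coefficients, which can be irrational, to accuracy $\delta$ in time polynomial in the input size and $\log(1/\delta)$. With a single budget equation as a side constraint, in contrast, the limiting bound is strongly $\mathcal{NP}$-hard to approximate within any constant factor. This holds already for $k=2$, where the optimization problem itself is polynomially solvable.

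## 1 Introduction

A *covering-type $k$-violation linear program* (CKVLP) asks for a cheapest point that satisfies all but $k$ of $m$ covering inequalities. Allowing for side constraints, its mixed-integer formulation is

$$
\begin{aligned}
v^*=\min\quad & c^\top x\\
\text{s.t.}\quad & a_i^\top x+z_i\ge 1,\quad i=1,\dots,m,\\
& e^\top z\le k,\quad x\in P,\quad z\in\{0,1\}^m .
\end{aligned}\tag{1}
$$

Here $c\ge0$, the vectors $a_i$ are nonnegative and nonzero, $k\ge1$ is an integer, $e$ is the vector of ones, and $P\subseteq\mathbb R^n_+$ is a polyhedron. All data are rational, and the set $X$ of feasible points $x$ is assumed nonempty. Such problems arise as sample approximations of chance constraints. In portfolio selection, for example, $a_i$ is a scaled vector of sampled returns, and $P$ is either $\mathbb R^n_+$ or the simplex defined by the budget equation $e^\top x=1$.

The linear programming (LP) relaxation of (1) is weak. Qiu, Ahmed, Dey and Wolsey [11] improve it by *iterative coefficient strengthening*. Given lower bounds $\ell_i$ on $a_i^\top x$ over $X$, they form the relaxation

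$$
X(\ell)=\{x\in P:\ \exists z\in[0,1]^m \text{ with } e^\top z\le k,\ \ a_i^\top x+(1-\ell_i)z_i\ge1\ \ \forall i\},
$$

and use it to improve the bounds:

$$
\ell^1=0,\qquad \ell_i^{t+1}=\min\{a_i^\top x:\ x\in X(\ell^t)\},\quad i=1,\dots,m. \tag{2}
$$

The vectors $\ell^t$ increase to a limit $\ell^*$. We write $v^t$ and $v^\infty$ for the minimum of $c^\top x$ over $X(\ell^t)$ and $X(\ell^*)$, respectively, so that $v^1\le v^2\le\dots\le v^\infty\le v^*$.

The scheme is very effective on the large instances in [11], and it has since been used for other chance-constrained models [10, 13]. However, the guarantee proved in [11] is stated for $v^\infty$, whereas implementations stop after a fixed number of rounds [10] or when $\|\ell^{t+1}-\ell^t\|_\infty\le\varepsilon$ [11]. Each round requires $m$ linear programs. This paper addresses two resulting questions: how much is lost by stopping, and can the limit be computed in some other way? To the best of our knowledge, neither has been studied.

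The closest earlier work concerns the tightening of variable bounds. For propagation through linear constraints, the limit is the solution of one linear program when the variables are continuous [2], and it is $\mathcal{NP}$-hard to compute when they are integer [3]. The loss caused by stopping propagation early is measured empirically in [12], and iterated optimization-based domain reduction is studied in [4]. For chance constraints, iterated quantile closures converge to the convex hull [15], but already the first closure is $\mathcal{NP}$-hard to separate. None of these results applies to (2), whose fixed-point conditions are bilinear in $\ell$ and $z$. For $P=\mathbb R^n_+$, the known inequality $v^*\le(k+1)v^1$ [1] gives $v^\infty\le(k+1)v^t$, a bound that does not improve with $t$.

We first characterize the limit without reference to the iteration (Section 2). We then prove the following results, in which $P$ is *of covering type* if $P=\{x\in\mathbb R^n_+:Bx\ge b\}$ with $B\ge0$. This includes $P=\mathbb R^n_+$.

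1. If $P$ is the simplex and $k=2$, then $v^\infty$ is strongly $\mathcal{NP}$-hard to approximate within any constant factor (Section 3). Thus the limit of the relaxations can be harder to compute than the optimum of (1).
2. If $P$ is of covering type, then $v^\infty\le(1+k/t)v^t$, and this is sharp for all $k$ and $t$. Stopping with a threshold $\varepsilon<1/k$ loses at most a fraction $\sqrt{k\varepsilon}$ of $v^\infty$ (Section 4).
3. If $P$ is of covering type, then $v^\infty$ and the limiting coefficients can be computed to accuracy $\delta$ in time polynomial in the input size and $\log(1/\delta)$ (Section 5). The iteration (2) can need on the order of $k/\delta$ rounds for this accuracy.

We note that the last two results compare a computed relaxation with the limit. They do not bound the remaining gap between $v^\infty$ and $v^*$.

## 2 Stable Sets

Let $r_i(x)=1-a_i^\top x$ be the *residual* of row $i$. Then $r_i\le1$ on $P$, and $x$ violates row $i$ exactly when $r_i(x)>0$. For $M\in\mathbb R^m_+$ define

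$$
K(M)=\{x\in P:\ \exists z\in[0,1]^m\text{ with } e^\top z\le k,\ \ r_i(x)\le M_iz_i\ \ \forall i\}.
$$

We call such a vector $z$ a *certificate* for $x$. The set $K(M)$ is a polyhedron that grows with $M$. Put $M_i^t=\max\{0,1-\ell_i^t\}$ and $M_i^*=\max\{0,1-\ell^*_i\}$. When $\ell_i\ge1$ we may take $z_i=0$ in the definition of $X(\ell)$, and therefore

$$
K^t:=K(M^t)=X(\ell^t),\qquad K^*:=K(M^*)=X(\ell^*).
$$

For $Y\subseteq P$ let $M_i(Y)=\max\{0,\sup_{y\in Y}r_i(y)\}\in[0,1]$. In this notation (2) reads $M^1=e$ and $M^{t+1}=M(K^t)$. Since $M^2\le M^1$, induction shows that $M^t$ is nonincreasing.

**Definition 1.** *A set $Y\subseteq P$ is* stable *if $Y\subseteq K(M(Y))$, that is, if*

$$
\sum_{i:\ r_i(y)>0}\frac{r_i(y)}{M_i(Y)}\le k\qquad\forall y\in Y. \tag{3}
$$

Each term in (3) is at most one. Hence (3) holds automatically at points that violate at most $k$ rows, and in particular $X$ is stable. Part (i) of the next lemma is the usual argument for greatest fixed points of monotone maps [14].

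**Lemma 1.** *(i) If $Y$ is stable, then $M(Y)\le M^*$ and $Y\subseteq K^*$. (ii) If $M_i^*>0$, then some $x\in K^*$ has $r_i(x)=M_i^*$. (iii) $v^t\to v^\infty$.*

*Proof.* (i) We have $M(Y)\le e=M^1$. If $M(Y)\le M^t$, then $Y\subseteq K(M(Y))\subseteq K^t$, and so $M(Y)\le M(K^t)=M^{t+1}$. Thus $M(Y)\le M^*$ and $Y\subseteq K^*$.

(ii), (iii) Let $\varphi$ be an affine function that is bounded above on $P$. Let $x^t$ maximize $\varphi$ over $K^t$, with certificate $z^t$. As $\emptyset\ne K^*\subseteq K^t$, the values $\varphi(x^t)$ decrease to a finite limit $\bar\varphi\ge\max_{K^*}\varphi$. Along a subsequence, $z^t$ converges to some $z$. The set

$$
W=\{(u,\alpha)\in\mathbb R^m\times\mathbb R:\ \exists x\in P\text{ with } r(x)\le u,\ \varphi(x)\ge\alpha\}
$$

is a projection of a polyhedron and hence closed. It contains $((M_i^tz_i^t)_i,\varphi(x^t))$ for all $t$, so it contains $((M_i^*z_i)_i,\bar\varphi)$. Thus $\max_{K^*}\varphi=\bar\varphi$. Now take $\varphi=r_i$ and $\varphi(x)=-c^\top x$. □

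We call the point in (ii) a *witness* for row $i$. Every certificate for it has $z_i=1$.

## 3 Difficulty of Computing the Limit

### 3.1 Computational Complexity

For fixed $k$, both $v^*$ and the best possible coefficients $M(X)$ can be found in polynomial time by enumerating the rows to be dropped. For $k=1$ the limit is equally easy. A witness for row $i$ then satisfies all other rows and lies in $X$, so $M^*=M(X)$. We show that the situation changes at $k=2$.

The reduction is from the $\mathcal{NP}$-complete vertex cover problem [6].

> *Vertex Cover*: Given a graph $G=(V,E)$ with $V=\{1,\dots,N\}$ and an integer $0\le q\le N$, is there a set of at most $q$ vertices that meets every edge?

We first build an intermediate polytope. The use of geometric weights to make one quadratic inequality enforce integrality is due to Pardalos and Vavasis [9] and Matsui [8]. Fix an integer $b\ge3$ and put $w_i=(b-1)b^{-i-1}$ for $i=0,\dots,N$. Let $Q$ be the set of all $(\beta,y,f,F,p)$ that have every coordinate in $[0,1]$ and satisfy

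$$
\begin{aligned}
&\beta_i\le\beta_0\ \ (i\in V),\qquad \beta_i+\beta_j\ge\beta_0\ \ (ij\in E),\qquad \sum_{i\in V}\beta_i\le q\beta_0,\\
&y_{ii}=\beta_i,\qquad y_{ij}\ge\beta_i+\beta_j-1\qquad(0\le i,j\le N),\\
&f=\sum_{i=0}^N w_i\beta_i,\qquad F=\sum_{i,j=0}^N w_iw_jy_{ij},\\
&F\le p_1\le f,\qquad F\le p_2\le f,\qquad p_3=1-f .
\end{aligned}\tag{4}
$$

Since $\sum_i w_i<1$, we have $p_3>0$ throughout $Q$.

**Lemma 2.** *Every point of $Q$ has $F\ge f^2$. If some point of $Q$ has $F=f^2>0$, then $G$ has a vertex cover of size at most $q$.*

*Proof.* For $i<j$, both $y_{ij}$ and $y_{ji}$ are at least

$$
\max\{0,\beta_i+\beta_j-1\}\ \ge\ \beta_i(\beta_i+\beta_j-1)\ =\ \beta_i\beta_j-\beta_i(1-\beta_i).
$$

Consequently,

$$
F-f^2=\sum_{i,j}w_iw_j(y_{ij}-\beta_i\beta_j)\ \ge\ \sum_i w_i\Big(w_i-2\sum_{j>i}w_j\Big)\beta_i(1-\beta_i).
$$

The coefficients on the right are positive, because $\sum_{j>i}w_j<b^{-i-1}\le w_i/2$. Hence $F\ge f^2$, and equality forces $\beta$ to be binary. If also $f>0$, then $\beta_0=1$, and $\{i\in V:\beta_i=1\}$ is the required cover. □

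**Theorem 1.** *Let $P=\{x\ge0:e^\top x=1\}$ and $k=2$. For every fixed integer $b\ge3$, it is strongly $\mathcal{NP}$-hard to distinguish $v^\infty=1$ from $v^\infty\le1/b$, even among instances with $v^*=1$.*

*Proof.* We first remove the exponentially small numbers from (4). A sum $\sum_iw_i\alpha_i$ with $\alpha\in[0,1]^{N+1}$ equals $s_0$, where

$$
s_{N+1}=0,\qquad bs_i=(b-1)\alpha_i+s_{i+1}\quad(i=0,\dots,N),
$$

and all $s_i$ lie in $[0,1]$. Apply this to $f$, to each $\sum_jw_jy_{ij}$, and then to $F=\sum_iw_i(\sum_jw_jy_{ij})$. With these auxiliary variables,

$$
Q=\{\eta\in\mathbb R^D:\ H_l(\eta)\le0\ \ \forall l\}\subseteq[0,1]^D .
$$

Here $D$ and the number of affine functions $H_l$ are $O(N^2)$, and all coefficients are integers of absolute value at most $C=\max\{b,N\}$.

Let $P$ be the simplex in the variables $x_0,\dots,x_D$, and identify $x\in P$ with $\eta=D\,(x_1,\dots,x_D)$. Every point of $Q$ arises in this way. Put $\Gamma=2(D+1)C$. Let $H$ be one of the functions $p_1,p_2,p_3,H_l$. Multiplying its constant term by $e^\top x$, we can write $H=g^\top x$ on $P$, with $g$ integral and $\|g\|_\infty\le\Gamma/2$. The covering row $a=e-g/\Gamma$ has positive entries and residual $H/\Gamma$.

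Our instance consists of rows $1,2,3$ with residuals $p_1/\Gamma$, $p_2/\Gamma$, $p_3/\Gamma$, and of three identical rows with residual $H_l/\Gamma$ for each $l$. The objective is $p_3$. All numerators and denominators are polynomially bounded. Write $\mu_i=\Gamma M_i^*$ for $i=1,2,3$.

*Claim a.* $K^*\subseteq Q$, $\mu_3\le1$ and $v^*=1$.

*Proof of Claim a.* Three identical rows have the same limiting coefficient. If it were positive, a witness for one of them would need $z_i=1$ for all three, contradicting $k=2$. Thus $H_l\le0$ on $K^*$ for all $l$, so $K^*\subseteq Q$, and Lemma 1(ii) gives $\mu_3\le1$.

The point $\eta^0\in Q$ with $p_3=1$ and all other coordinates zero violates only row 3, so it is feasible. By Lemma 2, a point of $Q$ with $f>0$ violates rows 1, 2 and 3. Since $X\subseteq K^*\subseteq Q$, every feasible point has $f=0$ and cost one. ♢

*Claim b.* If $G$ has a vertex cover of size at most $q$, then $v^\infty\le1/b$.

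*Proof of Claim b.* Let $\beta_0=1$, let $(\beta_i)_{i\in V}$ be the incidence vector of the cover, and let $y_{ij}=\beta_i\beta_j$. Then $F=f^2$ and $f\ge w_0=1-1/b$. Complete these values to two points $\eta^1,\eta^2\in Q$ by setting

$$
p=(f,\,f^2,\,1-f)\qquad\text{and}\qquad p=(f^2,\,f,\,1-f).
$$

For $Y=\{\eta^0,\eta^1,\eta^2\}$, the first three entries of $\Gamma M(Y)$ are $(f,f,1)$, and no other row is violated. At $\eta^1$ and $\eta^2$ the sum in (3) equals $1+f+(1-f)=2$. Hence $Y$ is stable. By Lemma 1(i), $\eta^1\in K^*$, and so $v^\infty\le1-f\le1/b$. ♢

*Claim c.* If $G$ has no such cover, then $v^\infty=1$.

*Proof of Claim c.* By symmetry we may assume $\mu_1\ge\mu_2$. Suppose that $\mu_1>0$, and take a witness for row 1 with certificate $z$. It has $p_1=\mu_1$ and $z_1=1$. Since $1-f=p_3\le\mu_3z_3\le z_3$, we get $z_2\le1-z_3\le f$. Therefore

$$
F\ \le\ p_2\ \le\ \mu_2z_2\ \le\ \mu_1f\ =\ p_1f\ \le\ f^2,
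$$

while $f\ge p_1>0$. Lemma 2 now yields a cover, a contradiction. Thus $\mu_1=0$. Every point of $K^*$ then has $f^2\le F\le p_1\le0$, and its cost is one. ♢

The three claims prove the theorem. □

### 3.2 Two Small Instances

Our first example shows that, on the simplex, no convergence rate can depend on $m$, $n$ and $k$ alone.

**Example 1.** Let $P$ be the simplex in $\mathbb R^3$, and let $k=1$, $c=(0,1,1)$ and $0<\gamma<1$. Take the rows $x_2+x_3\ge1$ and $(1-\gamma)x_1+x_3\ge1$, whose residuals are $x_1$ and $\gamma x_1+x_2$. Since $(0,1,0)\in X$, we have $M_2^t=1$ for all $t$. The maximum of $x_1$ over $K^t$ is attained with $x_2=0$, which gives $1/M_1^{t+1}=1/M_1^t+\gamma$. Thus

$$
v^t=1-M_1^{t+1}=\frac{\gamma t}{1+\gamma t},\qquad v^\infty=1 .
$$

Reaching half of $v^\infty$ requires $t\ge1/\gamma$. Moreover, if $\gamma\le\varepsilon$, the test $\|\ell^{t+1}-\ell^t\|_\infty\le\varepsilon$ is passed at once.

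Our second example shows that, even without side constraints, the limit need not be the optimal value of a rational linear program. This is in contrast with bound propagation [2].

**Example 2.** Let $P=\mathbb R^3_+$, $k=2$, $a_1=(1,2,2)$, $a_2=(2,1,2)$ and $a_3=(2,2,0)$. By symmetry $M_1^*=M_2^*=:\mu$. For $\lambda=1-1/\sqrt2$, the set $\{(\lambda,0,0),(0,\lambda,0),(0,0,1)\}$ is stable, because

$$
1+\frac{1-2\lambda}{1-\lambda}+(1-2\lambda)=2 .
$$

Hence $\mu\ge1/\sqrt2$ and $M_3^*=1$. Conversely, since $a_2,a_3\le2a_1$, a witness for row 1 has $r_2,r_3\ge2\mu-1$. Thus $(2\mu-1)/\mu+(2\mu-1)\le1$, that is, $2\mu^2\le1$. So $M_1^*=1/\sqrt2$.

## 4 Rate of Convergence

In this section we assume that

$$
sP\subseteq P\qquad\forall s\ge1, \tag{5}
$$

which holds whenever $P$ is of covering type.

### 4.1 The Number of Rounds

The coefficients that define $K^t$ are attained on the previous set $K^{t-1}$. We therefore scale all the iterates at once, the earlier ones by larger factors, and show that their union is stable.

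**Theorem 2.** *Assume (5). For every $t\ge1$,*

$$
\Big(1+\frac kt\Big)K^t\ \subseteq\ K^*\ \subseteq\ K^t .
$$

*Consequently $v^\infty\le(1+k/t)\,v^t$ and $\ell^*\le(1+k/t)\,\ell^{t+1}$.*

*Proof.* Put $s_t=1+k/t$ and $Y=\bigcup_{t\ge1}s_tK^t\subseteq P$. By Lemma 1(i), the first inclusion follows if $Y$ is stable.

Fix $t$ and a point $x\in K^t$ with certificate $z$. Let $y=s_tx$ and $J=\{i:r_i(y)>0\}$. To verify (3) we may assume $|J|\ge k+1$. For $i\in J$ we have $r_i(x)\ge r_i(y)>0$, so $M_i^t>0$ and $M_i^t=1-\ell_i^t$. With $\theta_i=(k+t)z_i-k$, it follows that

$$
0<t\,r_i(y)=(k+t)r_i(x)-k\ \le\ \theta_i-(\theta_i+k)\ell_i^t . \tag{6}
$$

As $(\theta_i+k)\ell_i^t\ge0$, we obtain $\theta_i>0$ for all $i\in J$. Moreover,

$$
\sum_{i\in J}\theta_i\ \le\ (k+t)k-(k+1)k\ =\ k(t-1). \tag{7}
$$

In particular $t\ge2$. We claim that

$$
\frac{r_i(y)}{M_i(Y)}\le\frac{\theta_i}{t-1}\qquad\forall i\in J. \tag{8}
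$$

This is clear if $\theta_i\ge t-1$. Otherwise $1+k/\theta_i>s_{t-1}$. Choose $x'\in K^{t-1}$ with $a_i^\top x'=\ell_i^t$. Then (6) gives

$$
t\,r_i(y)\ \le\ \theta_i(1-s_{t-1}\ell_i^t)\ =\ \theta_i\,r_i(s_{t-1}x')\ \le\ \theta_iM_i(Y),
$$

because $s_{t-1}x'\in Y$. This proves (8), and (7) and (8) together give (3).

The second inclusion follows from $M^*\le M^t$. Minimizing $c^\top x$ over the first inclusion gives the bound on $v^\infty$. Finally, $s_tK^t\subseteq K^{t'}$ for every $t'$, so $\ell^{t'+1}\le s_t\ell^{t+1}$, and we let $t'\to\infty$. □

For $t=1$ the proof shows that $|J|\le k$, which is the known inclusion $(k+1)K^1\subseteq X$ [1].

**Proposition 3.** *For every $k\ge1$ there is an instance with $P=\mathbb R^2_+$ in which $v^t=t/(k+t)$ for all $t$, and $v^\infty=1$.*

*Proof.* Take $k$ copies of $x_1+x_2\ge1$, one further row $x_1\ge1$, and $c=(1,1)$. Since $(0,1)\in X$, the coefficient of the last row is always one. Let $\mu_t$ be the common value of $M_i^t$ for the first $k$ rows.

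If $x\in K^t$ and $\rho=1-x_1-x_2>0$, then the last row has residual at least $\rho$, and so $\rho(k/\mu_t+1)\le k$. Equality is attained at a point of $K^t$ with $x_2=0$. Hence $1/\mu_{t+1}=1/\mu_t+1/k$. Thus $\mu_{t+1}=k/(k+t)$ and $v^t=1-\mu_{t+1}=t/(k+t)$. Lemma 1(iii) gives $v^\infty=1$. □

### 4.2 The Stopping Rule

The next lemma turns a nearly stable set into a stable one. It is used again in Section 5.

**Lemma 3.** *Let $0<\sigma<1$, and let $Y\subseteq P$ satisfy*

$$
\sum_{i:\ r_i(x)>\sigma}\frac{r_i(x)}{M_i(Y)}\le k+\sigma\qquad\forall x\in Y .
$$

*Let $\Phi:P\to P$ satisfy $r_i(\Phi(x))=\gamma\,(r_i(x)-\sigma_i)$ for all $i$ and $x$, with constants $\gamma>0$ and $\sigma_i\ge\sigma$. Then $\Phi(Y)$ is stable.*

*Proof.* Fix $x\in Y$. The rows violated by $\Phi(x)$ form the set $J=\{i:r_i(x)>\sigma_i\}$, and we may assume $|J|\ge k+1$. For $i\in J$ put $z_i=r_i(x)/M_i(Y)\le1$ and $\theta_i=\sigma_i/M_i(Y)\in[\sigma,1)$. Then

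$$
\frac{r_i(\Phi(x))}{M_i(\Phi(Y))}=\frac{z_i-\theta_i}{1-\theta_i}\le\frac{z_i-\sigma}{1-\sigma}.
$$

The sum of these terms over $J$ is at most $\big(k+\sigma-(k+1)\sigma\big)/(1-\sigma)=k$. □

**Theorem 4.** *Assume (5), and let $0<\varepsilon<1/k$. If $\|\ell^{t+1}-\ell^t\|_\infty\le\varepsilon$, then*

$$
v^t\ge\big(1-\sqrt{k\varepsilon}\big)\,v^\infty .
$$

*Proof.* Let $\sigma=\sqrt{k\varepsilon}$ and $Y=K^t$, so that $M(Y)=M^{t+1}\ge M^t-\varepsilon e$. Take $x\in K^t$ with certificate $z$. If $r_i(x)>\sigma$, then $M_i^{t+1}>\sigma$, and

$$
\frac{r_i(x)}{M_i^{t+1}}\le z_i\,\frac{M_i^t}{M_i^{t+1}}\le z_i\Big(1+\frac\varepsilon\sigma\Big).
$$

These terms sum to at most $k+k\varepsilon/\sigma=k+\sigma$. The map $\Phi(x)=x/(1-\sigma)$ satisfies $r_i(\Phi(x))=(r_i(x)-\sigma)/(1-\sigma)$. Lemmas 3 and 1(i) give $K^t/(1-\sigma)\subseteq K^*$, and the result follows. □

The estimate is asymptotically sharp. In the instance of Proposition 3, the change in round $t$ is $\varepsilon=k/((k+t-1)(k+t))$ and the relative loss is $k/(k+t)$. The ratio of this loss to $\sqrt{k\varepsilon}$ tends to one.

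## 5 Scaling Algorithm

In this section we compute the limit in polynomial time. In place of (5) we assume that

$$
P\text{ has a recession direction } d \text{ with } \omega_i:=a_i^\top d\ge1\quad\forall i. \tag{9}
$$

If such a direction exists, it can be found by linear programming. When $P$ is of covering type, a multiple of $e$ will do. We normalize the residuals and the limit by

$$
u_i(x)=r_i(x)/\omega_i,\qquad \mu_i^*=M_i^*/\omega_i\in[0,1],
$$

so that $u_i(x+\tau d)=u_i(x)-\tau$ for every row $i$.

The algorithm maintains an upper bound $U\ge\mu^*$ and a step size $h\in(0,1)$. Its main step either finds an entry of $U$ that can be lowered by $h$, or proves that $U$ is within $9h$ of $\mu^*$. This outer structure follows the proximity-scaling approach of Hochbaum and Shanthikumar [7]. The difficulty here is that the unknown coefficients multiply the variables $z$. We overcome it with a local model in which the unknowns appear only in the objective of a linear program, and only through their differences.

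### 5.1 A Local Model

Fix $U\ge\mu^*$ and $h\in(0,1)$. Let $I=\{j:U_j>5h\}$, and put $L_j=U_j-3h>2h$ for $j\in I$. For $i\in I$, let $R_i$ be the polyhedron of all $(x,y,\chi)\in P\times\mathbb R^I\times\mathbb R^I$ with

$$
\begin{aligned}
&u_i(x)\ge U_i-2h,\\
&u_j(x)\le L_jy_j,\quad 0\le\chi_j\le1,\quad\chi_j\le y_j&&(j\in I),\\
&u_j(x)\le5h&&(j\notin I).
\end{aligned}
$$

A vector $\xi\in[0,h]^I$ represents a proposed decrease of $U$. Define

$$
\pi_{ij}(\xi)=\frac{h+\xi_i-\xi_j}{L_j}\in[0,1],\qquad
g_i(\xi)=\min_{(x,y,\chi)\in R_i}\ \sum_{j\in I}\big(y_j-\pi_{ij}(\xi)\chi_j\big). \tag{10}
$$

Each summand is nonnegative on $R_i$, and it plays the role of $z_j$. If $R_i$ is empty, we set $g_i=+\infty$. Otherwise $g_i$ is finite, and it is continuous because $\chi$ is bounded. Since $\chi\ge0$,

$$
\xi_i-\xi_j\ge\xi_i'-\xi_j'\ \ \forall j\in I\quad\Longrightarrow\quad g_i(\xi)\le g_i(\xi'). \tag{11}
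$$

Let $\xi_j^*=\min\{h,\,U_j-\mu_j^*\}$ for $j\in I$. This is the correct decrease, truncated at $h$. The next two lemmas relate the model to $\mu^*$ in both directions.

**Lemma 4.** *If $i\in I$ and $\xi_i^*<h$, then $g_i(\xi^*)\le k$.*

*Proof.* Here $\mu_i^*=U_i-\xi_i^*>0$. Let $x^*$ be a witness for row $i$, with certificate $z$. Put $\tau=2h-\xi_i^*\ge0$ and $x=x^*+\tau d\in P$. Then $u_i(x)=U_i-2h$, and $u_j(x)\le\mu_j^*\le5h$ for $j\notin I$. For $j\in I$, using $\mu_j^*\le U_j-\xi_j^*$ and $z_j\le1$, we have

$$
u_j(x)\ \le\ z_j\mu_j^*-\tau\ \le\ z_j(U_j-\xi_j^*-\tau)\ =\ z_jL_j\big(1+\pi_{ij}(\xi^*)\big).
$$

Set $\chi_j=z_j$ and $y_j=z_j(1+\pi_{ij}(\xi^*))$. Then $(x,y,\chi)\in R_i$, and its objective value is $\sum_{j\in I}z_j\le k$. □

**Lemma 5.** *If some $\xi\in[0,h]^I$ has $g_i(\xi)\le k+h$ for all $i\in I$, then $\mu^*\ge U-9he$.*

*Proof.* For $j\notin I$ the bound follows from $\mu_j^*\ge0$. For $i\in I$, let $(x^i,y^i,\chi^i)$ be optimal in (10), and put

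$$
\zeta_j^i=y_j^i-\pi_{ij}(\xi)\chi_j^i\ge0,\qquad \bar x^i=x^i+(5h+\xi_i)d,\qquad Y=\{\bar x^i:i\in I\}.
$$

The points of $Y$ satisfy every row outside $I$. For $j\in I$ let $N_j=L_j-(4h+\xi_j)$. The first constraint of $R_j$ gives

$$
u_j(\bar x^j)\ \ge\ U_j-7h-\xi_j\ =\ N_j. \tag{12}
$$

In particular $M_j(Y)\ge\omega_jN_j$. For $i,j\in I$, the bound $\chi_j^i\le1$ gives $L_jy_j^i\le L_j\zeta_j^i+h+\xi_i-\xi_j$, and so

$$
u_j(\bar x^i)\ \le\ L_j\zeta_j^i-(4h+\xi_j).
$$

If $\zeta_j^i\le1$, the right side is at most $\zeta_j^iN_j$, whence $r_j(\bar x^i)\le\zeta_j^iM_j(Y)$. If $\zeta_j^i>1$, the latter inequality holds by the definition of $M_j(Y)$.

Since $\sum_{j\in I}\zeta_j^i\le k+h$, the set $Y$ satisfies the hypothesis of Lemma 3 with $\sigma=h$. Apply that lemma to $\Phi(x)=x+hd$, for which $\gamma=1$ and $\sigma_j=h\omega_j\ge h$. It shows that $Y+hd$ is stable. Lemma 1(i) and (12) now give $\mu_j^*\ge N_j-h\ge U_j-9h$ for all $j\in I$. □

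### 5.2 Computing the Limit

We solve the local model by growing a set of active rows, in the manner of Chandrasekaran's method for complementarity problems with Z-matrices [5].

**Lemma 6.** *Given rational $U\ge\mu^*$ and $h\in(0,1)$, one can in polynomial time either find an index $i$ with $\mu_i^*\le U_i-h$, or conclude correctly that $\mu^*\ge U-9he$.*

*Proof.* If some $R_i$ is empty, then $\xi_i^*=h$ by Lemma 4, and we return $i$. Assume that none is empty. For $S\subseteq I$ let

$$
\Xi(S)=\{\xi\in[0,h]^I:\ \ g_i(\xi)\ge k+h\ \ (i\in S),\quad \xi_i=0\ \ (i\in I\setminus S)\}.
$$

Write (10) as $\min\{o_i(\xi)^\top w:\ G_iw\ge b_i\}$. The vector $o_i(\xi)$ is affine in $\xi$, while $G_i$ and $b_i$ do not depend on $\xi$. By LP duality, $g_i(\xi)\ge k+h$ if and only if

$$
\exists\,\lambda^i\ge0:\qquad G_i^\top\lambda^i=o_i(\xi),\qquad b_i^\top\lambda^i\ge k+h .
$$

These conditions are linear in $(\xi,\lambda^i)$. Thus optimizing over $\Xi(S)$ is a linear program of polynomial size.

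Start with $S=\emptyset$ and $\xi=0$. While some $i\in I\setminus S$ has $g_i(\xi)\ge k+h$, add $i$ to $S$ and replace $\xi$ by a maximizer of $e^\top\xi$ over $\Xi(S)$. The new set $\Xi(S)$ is nonempty because it contains the previous $\xi$. Its description does not involve the previous $\xi$, so encoding lengths stay polynomial. There are at most $m$ such steps. Consider the final $S$ and $\xi$.

We claim that $\xi\le\xi^*$. If not, choose $i$ maximizing $\xi_i-\xi_i^*>0$. Then $\xi_i>0$, so $i\in S$. Also $\xi_i^*<h$, and $\xi_i-\xi_j\ge\xi_i^*-\xi_j^*$ for all $j\in I$. By (11) and Lemma 4,

$$
k+h\le g_i(\xi)\le g_i(\xi^*)\le k,
$$

a contradiction. Hence, if some $\xi_i=h$, then $\xi_i^*=h$ and we return $i$.

Otherwise $\xi_i<h$ for all $i\in I$. For $i\in I\setminus S$ we have $g_i(\xi)<k+h$, since the loop has ended. Suppose that $g_i(\xi)>k+h$ for some $i\in S$. A small increase of $\xi_i$ preserves this inequality by continuity, and by (11) it does not decrease any $g_j$ with $j\ne i$. This contradicts the maximality of $e^\top\xi$. Thus $g_i(\xi)\le k+h$ for all $i\in I$, and Lemma 5 gives $\mu^*\ge U-9he$. □

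**Algorithm 1** Scaling for the Limiting Coefficients

> **Input:** The data of (1), a direction $d$ as in (9), and a rational $\delta\in(0,1)$
>
> **Output:** Coefficients $\hat M\ge M^*$
>
> 1. Set $U\leftarrow e$, $h\leftarrow1/2$ and $\Omega\leftarrow\max\{c^\top d,\omega_1,\dots,\omega_m\}$.
> 2. While the procedure of Lemma 6 returns an index $i$, set $U_i\leftarrow U_i-h$.
> 3. If $9h\Omega>\delta$, set $h\leftarrow h/2$ and go to Step 2.
> 4. Return $\hat M_i=\min\{1,\omega_iU_i\}$ for $i=1,\dots,m$.

**Theorem 5.** *Assume (9). Algorithm 1 runs in time polynomial in the size of (1) and $\log(1/\delta)$. Its output satisfies*

$$
M^*\le\hat M\le M^*+\delta e\qquad\text{and}\qquad v^\infty-\delta\ \le\ \min\{c^\top x:x\in K(\hat M)\}\ \le\ v^\infty .
$$

*In particular, $\hat M$ is a valid vector of big-M coefficients for (1).*

*Proof.* Initially $U\ge\mu^*$, and Step 2 preserves this inequality. Call one execution of Step 2 a phase. Each phase ends with $U-\mu^*\le9he$, so the next one starts with $U-\mu^*\le18he$ for the halved value of $h$. The same bound holds at the start of the first phase. A phase therefore calls the procedure of Lemma 6 at most $18m+1$ times.

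There are $O(1+\log(\Omega/\delta))$ phases, and $\log\Omega$ is polynomially bounded when $d$ is found by linear programming. The entries of $U$ are multiples of $h$ in $[0,1]$. Hence the running time is polynomial.

At termination, $0\le\hat M_i-M_i^*\le9h\omega_i\le\delta$. Thus $X\subseteq K^*\subseteq K(\hat M)$. Conversely, let $x\in K(\hat M)$ have certificate $z$. Then

$$
u_i(x+9hd)\ \le\ z_iU_i-9h\ \le\ z_i(U_i-9h)\ \le\ z_i\mu_i^*\qquad\forall i .
$$

So $x+9hd\in K^*$, and $v^\infty\le c^\top x+9h\,c^\top d\le c^\top x+\delta$. □

## 6 Concluding Remarks

We have shown that the tractability of the limit of iterative coefficient strengthening depends on the side constraints. If they are absent or of covering type, the worst-case ratio between the limiting bound and the $t$-th bound is exactly $1+k/t$, a small change in one round certifies a small remaining loss, and the limit can be computed to any accuracy in polynomial time. This holds with $k$ as part of the input, where CKVLP itself is strongly $\mathcal{NP}$-hard [11]. With one budget equation and $k=2$ the roles are reversed: the problem is polynomially solvable and the limit is strongly $\mathcal{NP}$-hard to approximate.

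Algorithm 1 solves linear programs that are up to about $m$ times larger than the relaxation of (1), and we have not tested it computationally. Since the limit can be irrational, Theorem 5 also leaves open whether $v^\infty$ can be compared exactly with a given rational number in polynomial time.
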